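# Barycentric Rényi divergences under parallel channel use

Claude

*Autonomous unpublished manuscript*

**Abstract**

It was shown in [Mosonyi, arXiv:2609.17517] that, on invertible inputs, every barycentric Rényi divergence generated by monotone quantum relative entropies regularizes to the log-Euclidean divergence. If the inputs are read as the outputs of a classical-quantum channel, this is a statement about repetition codes.

We determine how far it extends to other codes. Fix a channel whose outputs are invertible and do not all commute. Consider the largest excess of a barycentric Rényi divergence over the log-Euclidean one, among all weighted codes with at most $M$ words of length $n$. For large $n$ and $n^2\le M\le e^n$, we prove that it is of order $\sqrt{n\log M}$ for the Belavkin–Staszewski relative entropy, and of order $\log M$ for each $\gamma$-weighted geometric Umegaki relative entropy with $0<\gamma<1$. For these generators, the log-Euclidean limit therefore holds uniformly at zero rate, and fails for some codes at every positive rate. We also show that on pairs of invertible states, each of these generators can be recovered from the regularization over independent channel inputs.

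## I. Introduction

Let $W=(W_x)_{x\in\mathcal X}$ be finitely many probability distributions on a finite set, and let $P$ be a probability distribution on $\mathcal X$. The multivariate Rényi divergence $-\log\sum_i\prod_xW_x(i)^{P(x)}$ is the least $P$-average of the Kullback–Leibler divergences of a single distribution from the $W_x$. Mosonyi, Bunth and Vrana [2] turned this into a quantum definition. A quantum relative entropy $D^q$ generates the *barycentric Rényi divergence*

$$D_P^{\mathrm b,q}(W):=\inf_\omega\sum_{x}P(x)D^q(\omega\|W_x),$$

where $\omega$ runs over all states. **In this paper every $W_x$ is a positive definite operator on a finite-dimensional Hilbert space.** For the Umegaki relative entropy, the value and the minimizer are

$$D_P^{\mathrm{b,Um}}(W)=-\log\operatorname{Tr}e^{\sum_xP(x)\log W_x},\qquad \omega_P(W)=\frac{e^{\sum_xP(x)\log W_x}}{\operatorname{Tr}e^{\sum_xP(x)\log W_x}}.\tag{1}$$

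This is the log-Euclidean divergence. Other generators include the Belavkin–Staszewski relative entropy $D^{\max}$ [4], and the geometric Umegaki relative entropies $D^{\#_\gamma}$, $\gamma\in(0,1)$, of [2]. The latter interpolate between $D^{\mathrm{Um}}$ and $D^{\#_1}:=D^{\max}$.

Mosonyi [1] proved that these choices are indistinguishable on tensor powers. For every monotone $D^q$,

$$D_P^{\mathrm b,q}\big((W_x^{\otimes n})_{x\in\mathcal X}\big)=nD_P^{\mathrm{b,Um}}(W)+O(\sqrt{n\log n}),\tag{2}$$

with a dimension-dependent constant. The same paper considers a second tensor product, which describes parallel uses of $W$ as a classical-quantum (cq) channel:

$$W^{n}:=W^{\otimes_{\mathrm{ch}}n}=(W_{\mathbf x})_{\mathbf x\in\mathcal X^n},\qquad W_{\mathbf x}:=W_{x_1}\otimes\dots\otimes W_{x_n}.$$

A probability distribution $Q$ on $\mathcal X^n$ is a weighted code, and (2) concerns codes supported on the constant words. Its proof rests on universal symmetric states, which commute with every $W_x^{\otimes n}$ but not with a general $W_{\mathbf x}$. We ask how large a code can be before (2) breaks down. To this end, define

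$$\Gamma_W^\gamma(n,M):=\sup_{|\operatorname{supp}Q|\le M}\Big[D_Q^{\mathrm b,\#_\gamma}(W^n)-D_Q^{\mathrm{b,Um}}(W^n)\Big].$$

Our main result gives the order of this gap.

**Theorem I.1.** *Assume that the positive definite operators $W_x$, $x\in\mathcal X$, do not all commute, and let $\gamma\in(0,1]$. There are $c,C,n_0>0$, depending only on $W$ and $\gamma$, such that for all integers $n\ge n_0$ and $n^2\le M\le e^n$,*

$$c\sqrt{n\log M}\le\Gamma^{\gamma}_W(n,M)\le C\sqrt{n\log M}\qquad\text{if }\gamma=1,$$

$$c\log M\le\Gamma^\gamma_W(n,M)\le C\log M\qquad\text{if }\gamma<1.$$

*In particular, $\Gamma_W^\gamma(n,M_n)=o(n)$ if and only if $\log M_n=o(n)$.*

The upper bound for $\gamma=1$ needs neither symmetry nor a bound on the dimension. Below, $H$ denotes the entropy.

**Theorem I.2.** *Let $n\ge3$ and $W_x=W_{x,1}\otimes\dots\otimes W_{x,n}$, $x\in\mathcal X$, where each $W_{x,j}$ is positive definite on a finite-dimensional space $\mathcal H_j$, with condition number at most $e^L$. For every $P$ and every monotone quantum relative entropy $D^q$,*

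$$D_P^{\mathrm b,q}(W)\le D_P^{\mathrm{b,Um}}(W)+L\sqrt{\tfrac n2\big(H(P)+\log n\big)}+(3L+2)\sqrt n .$$

At the opposite extreme from repetition codes are independent inputs. For an additive $D^q$, they define the *cq-regularization*

$$D_P^{\mathrm{cq},q}(W):=\lim_{n\to\infty}\frac1nD^{\mathrm b,q}_{P^{\otimes n}}(W^n)=\inf_n\frac1nD^{\mathrm b,q}_{P^{\otimes n}}(W^n),\tag{3}$$

where the limit exists by subadditivity. Unlike the regularization in (2), it retains the generator.

**Theorem I.3.** *(i) For positive definite $W$, we have $D_P^{\mathrm{cq},\max}(W)=D_P^{\mathrm{b,Um}}(W)$ if and only if $\omega_P(W)$ commutes with $W_x$ for every $x\in\operatorname{supp}P$.*

*(ii) For invertible states $\varrho,\sigma$ and $\gamma\in(0,1]$,*

$$\lim_{\varepsilon\searrow0}\frac1\varepsilon D^{\mathrm{cq},\#_\gamma}_{(1-\varepsilon,\varepsilon)}(\varrho,\sigma)=D^{\#_\gamma}(\varrho\|\sigma).$$

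The closest earlier work is [1]. It introduces cq-additivity and establishes it for two generators, both of which give (1) on invertible inputs. Its strict inequalities concern a single copy, and by (2) they disappear under regularization. The limit in (ii) was studied without regularization in [2].

When the $W_x$ are states, $D_P^{\mathrm{b,Um}}(W)$ and $D_P^{\mathrm b,\max}(W)$ are the umlaut information and the geometric umlaut information of the associated cq state, introduced by Girardi et al. [3]. Theorem I.3(i) shows that, for invertible outputs, regularizing the second gives the first only in the commuting situation described there.

The main difficulty is the lower bound for $\gamma=1$, which has to hold for every entangled $\omega$. We obtain it from Hirschman's interpolation theorem [7], using analytic test functions whose norms are small enough to be sampled by a random code. Hirschman's theorem was applied to multivariate trace inequalities in [8], and complex interpolation underlies the recent description of additive quantum Rényi divergences in [9]. Sampling by matrix concentration goes back to [10]. Theorem I.3(ii) has a separate proof, based on the de Finetti reduction of [12].

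## II. Preliminaries

Logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\log^+:=\max\{\log,0\}$. The map $\iota_j$ embeds an operator into the $j$-th tensor factor. For a fixed channel, $d$ is the output dimension. The letter $C$ and the $O(\cdot)$ notation refer to constants that depend only on $W$, $P$ and $\gamma$, and may change between occurrences.

Quantum relative entropies are understood as in [1, Section III B]. Monotonicity refers to completely positive trace-preserving maps. For $\varrho\ge0$ and $\sigma>0$,

$$D^{\mathrm{Um}}(\varrho\|\sigma):=\operatorname{Tr}\varrho(\log\varrho-\log\sigma),\qquad D^{\max}(\varrho\|\sigma):=\operatorname{Tr}\varrho\log(\varrho^{1/2}\sigma^{-1}\varrho^{1/2}),$$

$$D^{\#_\gamma}(\varrho\|\sigma):=\frac{D^{\mathrm{Um}}(\varrho\|\sigma\#_\gamma\varrho)}{1-\gamma},\qquad \sigma\#_\gamma\varrho:=\sigma^{1/2}(\sigma^{-1/2}\varrho\sigma^{-1/2})^\gamma\sigma^{1/2}.$$

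Logarithms of singular operators are taken on the support, and $D^{\mathrm{Um}}$ is given by the same formula whenever $\operatorname{supp}\varrho\subseteq\operatorname{supp}\sigma$. The mean $\#_\gamma$ is monotone in both arguments and multiplicative on tensor products. We use the following known results.

**(F1)** Every monotone $D^q$ satisfies $D^q\le D^{\max}$ [5]. Each $D^{\#_\gamma}$ is monotone and additive [2]. The value $D^{\#_\gamma}(\varrho\|\sigma)$ increases to $D^{\max}(\varrho\|\sigma)$ as $\gamma\nearrow1$. For non-commuting invertible $\varrho,\sigma$, it is strictly larger than $D^{\mathrm{Um}}(\varrho\|\sigma)$ [1, Propositions III.6–III.7].

**(F2)** If $\operatorname{supp}\varrho\subseteq\operatorname{supp}\sigma$ and $\varrho$ is a state, then $D^{\mathrm{Um}}(\varrho\|\sigma)=\lim_k\frac1kD^{\mathrm{meas}}(\varrho^{\otimes k}\|\sigma^{\otimes k})$, where $D^{\mathrm{meas}}$ is the measured relative entropy [6].

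**(F3)** Let $\Sigma:=\{z\in\mathbb C:0\le\operatorname{Re}z\le1\}$. Let $\Psi$ be bounded on $\Sigma$ and holomorphic near it, with values in a finite-dimensional Hilbert space. Then $u:=\log\|\Psi\|^2$ satisfies, for $\theta\in(0,1)$ [7, 8],

$$u(\theta)\le\frac{\sin\pi\theta}{2}\int_{\mathbb R}\left[\frac{u(it)}{\cosh\pi t-\cos\pi\theta}+\frac{u(1+it)}{\cosh\pi t+\cos\pi\theta}\right]dt .$$

**(F4)** If $X_1,\dots,X_M$ are i.i.d. self-adjoint $N\times N$ matrices with $\|X_k\|\le R$, then

$$\mathbb E\Big\|\frac1M\sum_kX_k-\mathbb EX_1\Big\|\le2R\sqrt{\frac{2\log(2N)}M}.$$

This follows from [11, Theorem 4.1.1] by symmetrization.

**(F5)** There is a probability measure $\mu$ on the states of $\mathbb C^d$ such that every permutation-invariant state $\omega$ on $(\mathbb C^d)^{\otimes n}$ satisfies $\omega\le(n+1)^{d^2}\int\xi^{\otimes n}\,d\mu(\xi)$ [12].

It is convenient to separate $D^{\max}$ into two terms. For $\omega\ge0$ and self-adjoint $A$, put

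$$\Lambda(\omega,A):=-D^{\mathrm{Um}}\big(\omega\,\|\,\omega^{1/2}e^A\omega^{1/2}\big),\qquad\Lambda(0,A):=0 .$$

For a state $\omega$, the definitions give

$$D^{\max}(\omega\|e^{-A})=-H(\omega)+\Lambda(\omega,A).\tag{4}$$

**Lemma II.1.** *The following hold.*

1. *$\Lambda(\omega_1+\omega_2,A)\le\Lambda(\omega_1,A)+\Lambda(\omega_2,A)$.*
2. *If $\omega$ is supported in the spectral subspace $\{A\le\lambda\}$, then $\Lambda(\omega,A)\le\lambda\operatorname{Tr}\omega$.*
3. *If $\omega$ is a state and $s\in(0,1]$, then $\Lambda(\omega,sA)\le s\Lambda(\omega,A)$.*

**Proof.** Let $X$ be the block row $[\omega_1^{1/2}\ \ \omega_2^{1/2}]$, so that $XX^*=\omega_1+\omega_2$. Polar decomposition and isometric invariance give

$$\Lambda(\omega_1+\omega_2,A)=-D^{\mathrm{Um}}(X^*X\|X^*e^AX).$$

Monotonicity under the pinching onto the two diagonal blocks proves the first claim.

The second follows from $\omega^{1/2}e^A\omega^{1/2}\le e^\lambda\omega$ and the operator monotonicity of the logarithm.

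For the third, take a measurement $(E_k)$, and write $\omega^{1/2}E_k\omega^{1/2}=p_k\omega_k$ with states $\omega_k$. The relative entropy of the outcomes of this measurement on $\omega$ and $\omega^{1/2}e^{sA}\omega^{1/2}$ is

$$-\sum_kp_k\log\operatorname{Tr}\omega_ke^{sA}\ \ge\ -s\sum_kp_k\log\operatorname{Tr}\omega_ke^{A},$$

by Jensen's inequality. Hence

$$D^{\mathrm{meas}}(\omega\|\omega^{1/2}e^{sA}\omega^{1/2})\ge sD^{\mathrm{meas}}(\omega\|\omega^{1/2}e^{A}\omega^{1/2}).$$

Apply this to the tensor powers of $\omega$ and $e^A$, and use (F2). $\square$

## III. Barycentric Rényi divergences of codes

### A. Upper bounds

We perturb the log-Euclidean minimizer so that it dominates a spectral truncation of itself for every $x$ at once.

**Proof of Theorem I.2.** By (F1) we may take $D^q=D^{\max}$. We may also assume that $P>0$ and $L>0$, the case $L=0$ being trivial. Put

$$A_x:=-\log W_x,\qquad\tau:=\omega_P(W),\qquad\alpha_x:=\operatorname{Tr}\tau A_x.$$

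Then $D_P^{\mathrm{b,Um}}(W)=-H(\tau)+\sum_xP(x)\alpha_x$. By (1), $\tau$ is a product state whose factors have condition number at most $e^L$.

In the state $\tau$, the observable $A_x$ is a sum of $n$ independent variables, each with range at most $L$. Let

$$w_x:=L\sqrt{\tfrac n2\log\tfrac n{P(x)}},$$

and let $\Pi_x$ be the spectral projection $\{A_x\le\alpha_x+w_x\}$. Hoeffding's inequality gives $\varepsilon_x:=\operatorname{Tr}\tau\Pi_x^\perp\le P(x)/n$. With $\eta:=n^{-1/2}$, define

$$\omega:=\frac1T\Big(\tau+\frac1\eta\sum_x\Pi_x^\perp\tau\Pi_x^\perp\Big),\qquad T:=1+\frac1\eta\sum_x\varepsilon_x\le1+\eta .$$

Since $\Pi_x\tau^{1/2}=\tau^{1/2}-\Pi_x^\perp\tau^{1/2}$, we have

$$\Pi_x\tau\Pi_x\le(1+\eta)\tau+(1+\eta^{-1})\Pi_x^\perp\tau\Pi_x^\perp\le(1+\eta)^2\omega .$$

Thus $\omega$ dominates $(1+\eta)^{-2}\Pi_x\tau\Pi_x$, an operator of trace at least $1-2\eta$. Apply Lemma II.1(1)–(2) to this operator and the remainder, using $A_x\le(\alpha_x+nL)I$ for the latter. This yields

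$$\Lambda(\omega,A_x)\le\alpha_x+w_x+2L\sqrt n.\tag{5}$$

Next we bound the entropy. If $\varepsilon_x>0$, the state $\Pi_x^\perp\tau\Pi_x^\perp/\varepsilon_x$ has norm at most $\|\tau\|/\varepsilon_x$. Its entropy is therefore at least $H(\tau)-nL+\log\varepsilon_x$. Moreover, $\varepsilon_x>0$ forces $w_x<nL$, that is, $\log(n/P(x))<2n$. As $-r\log r$ increases on $[0,1/3]$, we get $-\varepsilon_x\log\varepsilon_x\le2P(x)$. Concavity of the entropy now gives

$$H(\omega)\ge H(\tau)-\frac1\eta\sum_x\big(\varepsilon_xnL-\varepsilon_x\log\varepsilon_x\big)\ge H(\tau)-(L+2)\sqrt n.\tag{6}$$

Finally, $\sum_xP(x)w_x\le L\sqrt{\frac n2(H(P)+\log n)}$ by Jensen's inequality. Combining this with (4)–(6) proves the claim. $\square$

For $\gamma<1$ there is a better bound.

**Proposition III.1.** *Let $\gamma\in(0,1)$ and $n\ge2$. For every probability distribution $Q$ on $\mathcal X^n$,*

$$D_Q^{\mathrm b,\#_\gamma}(W^n)\le D_Q^{\mathrm{b,Um}}(W^n)+\frac\gamma{1-\gamma}H(Q)+C\log n,$$

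*where $C$ depends only on $W$ and $\gamma$.*

**Proof.** Let $\tau:=\omega_Q(W^n)$. This is a product state with $\tau\ge e^{-Cn}I$. Let $\tau_{\mathbf x}$ be its pinching by the spectral projections of $W_{\mathbf x}$. There are at most $(n+1)^{d|\mathcal X|}$ such projections, so the pinching inequality [13] gives $\tau_{\mathbf x}\ge n^{-C}\tau$. Put

$$\omega:=\Big(1-\frac1n\Big)\tau+\frac1n\sum_{\mathbf x}Q(\mathbf x)\tau_{\mathbf x}.$$

By convexity, $D^{\mathrm{Um}}(\omega\|\tau)\le C$. Consequently $D^{\mathrm{Um}}(\omega\|\tau_{\mathbf x})\le C\log n$.

Since $\omega\ge Q(\mathbf x)\tau_{\mathbf x}/n$ and $\tau_{\mathbf x}$ commutes with $W_{\mathbf x}$, we have

$$W_{\mathbf x}\#_\gamma\omega\ge\big(Q(\mathbf x)\tau_{\mathbf x}/n\big)^\gamma W_{\mathbf x}^{1-\gamma}.$$

For $\mathbf x\in\operatorname{supp}Q$, operator monotonicity of the logarithm then gives

$$D^{\#_\gamma}(\omega\|W_{\mathbf x})\le D^{\mathrm{Um}}(\omega\|W_{\mathbf x})+\frac\gamma{1-\gamma}\Big[D^{\mathrm{Um}}(\omega\|\tau_{\mathbf x})+\log\frac n{Q(\mathbf x)}\Big].$$

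Average over $Q$. By (1), the first term on the right averages to $D_Q^{\mathrm{b,Um}}(W^n)+D^{\mathrm{Um}}(\omega\|\tau)$. $\square$

### B. An interpolation inequality

By (4), the difference $D^{\max}(\omega\|e^{-A})-D^{\mathrm{Um}}(\omega\|e^{-A})$ equals $\Lambda(\omega,A)-\operatorname{Tr}\omega A$. The next lemma bounds averages of this difference from below by an affine function of $\omega$. Let

$$\nu(t):=\frac\pi{2(\cosh\pi t-1)},\qquad\beta(t):=\frac\pi{2(\cosh\pi t+1)}.$$

**Lemma III.2.** *Let $Q$ be a probability distribution on a finite set, and let $A_y$ and $B$ be self-adjoint operators. Let $K_y$ be operator-valued functions that are bounded on $\Sigma$, holomorphic near $\Sigma$, and satisfy $K_y(z)=I+O(|z|^2)$ as $z\to0$. Put $\widetilde K_y(z):=e^{zA_y/2}K_y(z)e^{-zA_y/2}$ and*

$$X_y(t):=K_y(it)^*K_y(it),\qquad Y_y(t):=e^{B/2}\widetilde K_y(1+it)\widetilde K_y(1+it)^*e^{B/2}.$$

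*Then every state $\omega$ satisfies*

$$\sum_yQ(y)\big[\Lambda(\omega,A_y)-\operatorname{Tr}\omega A_y\big]\ge\operatorname{Tr}\omega B-\mathcal R,$$

*where*

$$\mathcal R:=\int_{\mathbb R}\nu(t)\log^+\Big\|\sum_yQ(y)X_y(t)\Big\|\,dt+\int_{\mathbb R}\beta(t)\log^+\Big\|\sum_yQ(y)Y_y(t)\Big\|\,dt.$$

**Proof.** By continuity we may assume that $\omega$ is invertible. Put $T_y:=\omega^{1/2}e^{A_y}\omega^{1/2}$ and $G_y(z):=\omega^{1/2}T_y^{-z/2}$. Then

$$G_y(it)G_y(it)^*=\omega,\qquad G_y(1+it)G_y(1+it)^*=e^{-A_y}.$$

Define

$$\Psi_y(z):=\omega^{z/2}e^{zB/2}e^{zA_y/2}K_y(z)G_y(z),\qquad u(z):=\log\sum_yQ(y)\|\Psi_y(z)\|_2^2.$$

On the line $z=it$, the first three factors of $\Psi_y$ are unitary. On the line $z=1+it$, we have $e^{-A_y}=e^{-zA_y/2}e^{-\bar zA_y/2}$. Therefore

$$e^{u(it)}=\sum_yQ(y)\operatorname{Tr}\omega X_y(t),\qquad e^{u(1+it)}=\sum_yQ(y)\operatorname{Tr}\omega\,e^{itB/2}Y_y(t)e^{-itB/2}.$$

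So $u(it)$ and $u(1+it)$ are bounded above by the two $\log^+$ terms in $\mathcal R$.

Apply (F3) to $\bigoplus_y\sqrt{Q(y)}\,\Psi_y$ with these upper bounds, and divide by $\theta$. The first kernel is then at most $\nu(t)$. The second converges to $\beta(t)$ as $\theta\searrow0$, with an integrable majorant. Since $u(0)=0$, we obtain $u'(0)\le\mathcal R$ for the derivative along the real axis.

On the other hand, $K_y'(0)=0$ gives

$$u'(0)=\sum_yQ(y)\operatorname{Tr}\omega\big(\log\omega+B+A_y-\log T_y\big)=\operatorname{Tr}\omega B-\sum_yQ(y)\big[\Lambda(\omega,A_y)-\operatorname{Tr}\omega A_y\big].$$

This proves the claim. $\square$

We will build the $K_y$ from the following scalar function.

**Lemma III.3.** *There is a function $g$, bounded on $\Sigma$ and holomorphic near it, such that $g(z)=O(|z|^2)$ as $z\to0$, and $\operatorname{Re}\,(zg(z))=1$ whenever $\operatorname{Re}z=1$.*

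**Proof.** Take

$$g(z):=\frac{1+p(r(z-1))}{z},\qquad r(w):=\frac{3w}{4-w^2},\qquad p(w):=\frac{15w-10w^3+3w^5}8 .$$

The function $r(z-1)$ is bounded on $\Sigma$ and has no poles there. We have $r(-1)=p(-1)=-1$ and $p'(w)=\frac{15}8(1-w^2)^2$, so the numerator of $g$ is $O(|z|^3)$ at $0$. Both $p$ and $r$ map the imaginary axis into itself, which gives the last property. $\square$

### C. Random codes

Fix $W$ and $P$, and write

$$a_x:=-\log W_x,\qquad \bar a:=\sum_xP(x)a_x,\qquad\tau:=\omega_P(W).$$

Introduce the self-adjoint operators

$$v_x:=i[a_x,\tau],\qquad b:=\sum_xP(x)\,i[v_x,a_x].$$

Since $\tau$ commutes with $\bar a$, and by cyclicity of the trace,

$$\sum_xP(x)v_x=0,\qquad\operatorname{Tr}\tau b=\sum_xP(x)\operatorname{Tr}v_x^2.\tag{7}$$

Thus $\operatorname{Tr}\tau b>0$ exactly when $\tau$ fails to commute with some $W_x$, $x\in\operatorname{supp}P$.

Let $\ell\in\mathbb N$, $s:=\ell^{-1/2}$, and $\kappa\in[s,1]$. For a set $J$ of at most $\ell$ sites and a word $\mathbf x$, define

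$$\widetilde U_{J,\mathbf x}(z):=\bigotimes_{j\in J}e^{zsa_{x_j}/2}\,e^{i\kappa sv_{x_j}}\,e^{-zsa_{x_j}/2},\qquad U_{J,\mathbf x}:=\widetilde U_{J,\mathbf x}(0),\qquad B_J:=\kappa s^2\sum_{j\in J}\iota_j(b).$$

We write $\mathbb E_{\mathbf x}$ for the average over independent letters with distribution $P$. Constants in this subsection do not depend on $\ell$, $\kappa$ or $z$. The following estimate is proved in Appendix A.

**Lemma III.4.** *For every $z\in\Sigma$,*

$$\|\widetilde U_{J,\mathbf x}(z)\|\le C,\qquad\|B_J\|\le C\kappa,\qquad\Big\|\mathbb E_{\mathbf x}\widetilde U_{J,\mathbf x}(z)-I+\frac z2B_J\Big\|\le C\kappa^2(1+|z|^2).$$

**Theorem III.5.** *Assume that $\omega_P(W)$ does not commute with some $W_x$, $x\in\operatorname{supp}P$. Let $Q$ be the empirical distribution of $M$ words drawn independently from $P^{\otimes n}$. There are $c,n_0>0$, depending only on $W$ and $P$, such that for $n\ge n_0$ and $n^2\le M\le e^n$,*

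$$\mathbb E\,D_Q^{\mathrm b,\max}(W^n)\ge nD_P^{\mathrm{b,Um}}(W)+c\sqrt{n\log M}.$$

**Proof.** We will fix $\kappa\in(0,1]$ and $\ell\le n$, with $s=\ell^{-1/2}\le\kappa$, at the end. Partition the sites into $m=\lceil n/\ell\rceil\le2ns^2$ blocks $J$ of size at most $\ell$. Put $A_{\mathbf x}:=-\log W_{\mathbf x}$. We apply Lemma III.2 to the operators $sA_{\mathbf x}$, with

$$K_{\mathbf x}(z):=\bigotimes_J\big[I+\kappa^2g(z)(U_{J,\mathbf x}-I)\big],\qquad B:=\kappa^2\sum_JB_J=\kappa^3s^2\sum_{j=1}^n\iota_j(b).$$

The function $\widetilde K_{\mathbf x}(z)$ is the same product with $\widetilde U_{J,\mathbf x}(z)$ in place of $U_{J,\mathbf x}$. Denote the factors of the two products by $K_J$ and $\widetilde K_J$.

*Step 1: averages over independent letters.* Let $\phi(t):=\min\{t^2,1\}$, so that $|g(it)|\le C\phi(t)$. Lemma III.4 at $z=0$ gives $\|\mathbb E_{\mathbf x}U_{J,\mathbf x}-I\|\le C\kappa^2$. Expanding the product,

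$$\|\mathbb E_{\mathbf x}K_J(it)^*K_J(it)\|\le1+C\kappa^4\phi(t).$$

For $z=1+it$, Lemmas III.4 and III.3 give

$$\begin{aligned}\mathbb E_{\mathbf x}\widetilde K_J(z)\widetilde K_J(z)^*&=I-\kappa^2\operatorname{Re}(zg(z))B_J+O(\kappa^4(1+t^2))\\&=I-\kappa^2B_J+O(\kappa^4(1+t^2)).\end{aligned}$$

Multiplying on both sides by $e^{\kappa^2B_J/2}$ cancels the linear term, up to an error $O(\kappa^6)$. The blocks are independent, so the averages factorize, and

$$\log^+\|\mathbb E_{\mathbf x}X_{\mathbf x}(t)\|\le Cm\kappa^4\phi(t),\qquad\log^+\|\mathbb E_{\mathbf x}Y_{\mathbf x}(t)\|\le Cm\kappa^4(1+t^2).\tag{8}$$

*Step 2: sampling.* For every word,

$$\|X_{\mathbf x}(t)-I\|\le(1+C\phi(t))^{2m}-1\le\phi(t)e^{C_0m},\qquad\|Y_{\mathbf x}(t)\|\le e^{C_0m},$$

with a constant $C_0$ depending only on $W$ and $P$. Suppose that

$$e^{C_0m}\le M^{1/4}.\tag{9}$$

We apply (F4) in dimension $d^n$ to $X_{\mathbf x}(t)-I$ and to $Y_{\mathbf x}(t)$. Since $\sqrt{n/M}\le M^{-1/4}$, their $Q$-averages differ from their means by at most $C\phi(t)$ and $C$, respectively, in expected norm.

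We have $\log^+(\lambda+\lambda')\le\log^+\lambda+\lambda'$ for $\lambda,\lambda'\ge0$. The functions $\nu(t)\phi(t)$ and $\beta(t)(1+t^2)$ are integrable. Hence (8) gives

$$\mathbb E\,\mathcal R\le C(m\kappa^4+1).\tag{10}$$

Applying (F4) at each site separately, we also find that

$$\mathcal R':=\Big\|\sum_{\mathbf x}Q(\mathbf x)A_{\mathbf x}-\sum_j\iota_j(\bar a)\Big\|\qquad\text{satisfies}\qquad\mathbb E\,\mathcal R'\le\frac{Cn}{\sqrt M}\le C.\tag{11}$$

*Step 3: minimization.* For every state $\omega$,

$$\begin{aligned}
\sum_{\mathbf x}Q(\mathbf x)D^{\max}(\omega\|W_{\mathbf x})
&\ge-H(\omega)+\frac1s\sum_{\mathbf x}Q(\mathbf x)\Lambda(\omega,sA_{\mathbf x})\\
&\ge-H(\omega)+\operatorname{Tr}\omega\sum_j\iota_j(\bar a+\kappa^3sb)-\frac{\mathcal R}s-\mathcal R'\\
&\ge-n\log\operatorname{Tr}e^{-\bar a-\kappa^3sb}-\frac{\mathcal R}s-\mathcal R'.
\end{aligned}$$

The first inequality is (4) with Lemma II.1(3). The second is Lemma III.2, and the third is the Gibbs variational principle. The last line does not depend on $\omega$.

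For $\lambda\in[0,1]$, Taylor expansion gives

$$-\log\operatorname{Tr}e^{-\bar a-\lambda b}=D_P^{\mathrm{b,Um}}(W)+\lambda\operatorname{Tr}\tau b+O(\lambda^2).$$

Together with (10), (11) and $m\le2ns^2$, this shows that

$$\mathbb E\,D_Q^{\mathrm b,\max}(W^n)\ge nD_P^{\mathrm{b,Um}}(W)+ns\kappa^3\big(\operatorname{Tr}\tau b-C_1\kappa\big)-\frac{C_1}s,\tag{12}$$

where $C_1$ depends only on $W$ and $P$.

*Step 4: choice of parameters.* By (7), we can fix $\kappa\in(0,1]$ with $C_1\kappa\le\frac12\operatorname{Tr}\tau b$. Next fix $\delta\in(0,\kappa]$ with $8C_0\delta^2\le1$, and take

$$\ell:=\Big\lceil\frac n{\delta^2\log M}\Big\rceil.$$

As $2\log n\le\log M\le n$, we have $\ell\le n$ for large $n$, and

$$\frac{\delta^2\log M}{2n}\le s^2\le\frac{\delta^2\log M}n\le\kappa^2 .$$

In particular $m\le2\delta^2\log M$, so (9) holds. The gain in (12) is at least a fixed positive multiple of $\sqrt{n\log M}$. The loss $C_1/s$ is at most a fixed multiple of $\sqrt{n/\log M}$, and is absorbed for large $n$. $\square$

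### D. Regularization over independent inputs

**Proof of Theorem I.3(i).** Suppose that $\omega_P(W)$ commutes with every $W_x$, $x\in\operatorname{supp}P$. Using it as a trial state gives $D_P^{\mathrm b,\max}(W)=D_P^{\mathrm{b,Um}}(W)$. By (1), $D_{P^{\otimes n}}^{\mathrm{b,Um}}(W^n)=nD_P^{\mathrm{b,Um}}(W)$. Hence

$$D_P^{\mathrm{b,Um}}(W)\le D_P^{\mathrm{cq},\max}(W)\le D_P^{\mathrm b,\max}(W)=D_P^{\mathrm{b,Um}}(W).$$

Otherwise, apply Theorem III.5 with $M=\lfloor e^n\rfloor$. The map $Q\mapsto D_Q^{\mathrm b,\max}(W^n)$ is concave, being an infimum of linear functions, and $\mathbb EQ=P^{\otimes n}$. So $D_P^{\mathrm{cq},\max}(W)\ge D_P^{\mathrm{b,Um}}(W)+c$. $\square$

For part (ii), fix invertible states $\varrho,\sigma$ and $\gamma\in(0,1)$. Constants below depend only on these three. The homogeneity of $\#_\gamma$ gives

$$D^{\#_\gamma}\Big(\bigoplus_yp_y\omega_y\Big\|\bigoplus_yq_y\sigma_y\Big)=D^{\mathrm{cl}}(p\|q)+\sum_yp_yD^{\#_\gamma}(\omega_y\|\sigma_y)\tag{13}$$

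for states $\omega_y,\sigma_y$ and probability distributions $p,q$, where $D^{\mathrm{cl}}$ is the Kullback–Leibler divergence. Together with monotonicity, this shows that $D^{\#_\gamma}$ is jointly convex.

**Lemma III.6.** *If a state $\omega$ satisfies $\omega\le e^\lambda\varrho^{\otimes k}$, then*

$$D^{\#_\gamma}(\omega\|\sigma^{\otimes k})\ge kD^{\#_\gamma}(\varrho\|\sigma)-C\big(\sqrt{k\lambda}+\lambda\big).$$

**Proof.** Put $\zeta:=\sigma\#_\gamma\varrho$, and let $\omega^{(j)}$ be the marginals of $\omega$. Since $\sigma^{\otimes k}\#_\gamma\omega\le e^{\gamma\lambda}\zeta^{\otimes k}$,

$$\begin{aligned}(1-\gamma)D^{\#_\gamma}(\omega\|\sigma^{\otimes k})+\gamma\lambda&\ge D^{\mathrm{Um}}(\omega\|\zeta^{\otimes k})\\&=D^{\mathrm{Um}}(\omega\|\varrho^{\otimes k})+\sum_j\operatorname{Tr}\omega^{(j)}(\log\varrho-\log\zeta)\\&\ge kD^{\mathrm{Um}}(\varrho\|\zeta)-C\sum_j\|\omega^{(j)}-\varrho\|_1 .\end{aligned}$$

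Subadditivity of the entropy gives $\sum_jD^{\mathrm{Um}}(\omega^{(j)}\|\varrho)\le D^{\mathrm{Um}}(\omega\|\varrho^{\otimes k})\le\lambda$. By the Pinsker and Cauchy–Schwarz inequalities, $\sum_j\|\omega^{(j)}-\varrho\|_1\le\sqrt{2k\lambda}$. $\square$

**Lemma III.7.** *Let $\varepsilon\in(0,1/4]$. For all sufficiently large $n$, all integers $k\in[\varepsilon n/2,2\varepsilon n]$, and all permutation-invariant states $\omega$ on $n$ sites,*

$$D^{\#_\gamma}\big(\omega\,\|\,\varrho^{\otimes(n-k)}\otimes\sigma^{\otimes k}\big)\ge k\big(D^{\#_\gamma}(\varrho\|\sigma)-C\varepsilon^{1/4}\big).$$

**Proof.** Fix an informationally complete measurement $\mathcal M$ with finitely many non-zero effects. Perform it on each of the first $n-k\ge n/2$ sites, and record the type $y$ of the outcomes. There are at most $n^C$ types.

If the measured sites are in the state $\xi^{\otimes(n-k)}$, the method of types and Pinsker's inequality bound the probability of $y$ by

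$$q_\xi(y)\le\exp\Big(-\frac n4\|y-\mathcal M(\xi)\|_1^2\Big).$$

Let $r_y:=\|y-\mathcal M(\varrho)\|_1$. Since $\mathcal M$ is injective and $\varrho$ is invertible, every state $\xi$ satisfies

$$\xi\le\exp\big(Cr_y+C\|y-\mathcal M(\xi)\|_1\big)\varrho.$$

Maximizing over the value of $\|y-\mathcal M(\xi)\|_1$, we get

$$q_\xi(y)\,\xi^{\otimes k}\le e^{C(kr_y+k^2/n)}\varrho^{\otimes k}.$$

Let $p_y$ be the probability of $y$ under $\omega$, and let $\omega_y$ be the conditional state of the last $k$ sites. By (F5) and the last display, whenever $p_y>0$,

$$\omega_y\le e^{\lambda_y}\varrho^{\otimes k},\qquad\lambda_y:=-\log p_y+C\big(\log n+kr_y+k^2/n\big).$$

Monotonicity and (13) give

$$D^{\#_\gamma}\big(\omega\,\|\,\varrho^{\otimes(n-k)}\otimes\sigma^{\otimes k}\big)\ge D^{\mathrm{cl}}(p\|q_\varrho)+\sum_yp_yD^{\#_\gamma}(\omega_y\|\sigma^{\otimes k}).\tag{14}$$

Both terms on the right are non-negative, so we may assume that the first is at most $kD^{\#_\gamma}(\varrho\|\sigma)$. That term is also at least $\frac n4\sum_yp_yr_y^2-C\log n$. For large $n$, it follows that $\sum_yp_yr_y\le C\sqrt\varepsilon$. Since $H(p)\le C\log n$, we then have $\sum_yp_y\lambda_y\le Ck\sqrt\varepsilon$ for large $n$.

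Now apply Lemma III.6 and Jensen's inequality to the second term of (14). $\square$

**Proof of Theorem I.3(ii).** The trial state $\varrho$ gives

$$D^{\mathrm{cq},\#_\gamma}_{(1-\varepsilon,\varepsilon)}(\varrho,\sigma)\le\varepsilon D^{\#_\gamma}(\varrho\|\sigma).$$

For the converse, first let $\gamma<1$. By convexity, the optimization in (3) may be restricted to permutation-invariant $\omega$. The objective is then the expectation of $D^{\#_\gamma}(\omega\|\varrho^{\otimes(n-k)}\otimes\sigma^{\otimes k})$, with $k$ binomially distributed with parameters $n$ and $\varepsilon$. All these terms are non-negative. Lemma III.7 and the law of large numbers yield

$$D^{\mathrm{cq},\#_\gamma}_{(1-\varepsilon,\varepsilon)}(\varrho,\sigma)\ge\varepsilon\big(D^{\#_\gamma}(\varrho\|\sigma)-C\varepsilon^{1/4}\big),$$

which proves the claim.

For $\gamma=1$, use $D^{\mathrm{cq},\max}\ge D^{\mathrm{cq},\#_{\gamma'}}$. Take first $\varepsilon\searrow0$ and then $\gamma'\nearrow1$, using (F1). $\square$

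### E. The order of the gap

**Proof of Theorem I.1.** A distribution on at most $M$ words has entropy at most $\log M$, and $\log n\le\frac12\log M$. The upper bounds thus follow from Theorem I.2 and Proposition III.1.

For the lower bounds, note that multiplying the $W_x$ by positive numbers does not change the gap. We may therefore assume that they are states. Choose $x_0,x_1$ such that $\varrho:=W_{x_0}$ and $\sigma:=W_{x_1}$ do not commute, and let $P:=(1-\varepsilon)\delta_{x_0}+\varepsilon\delta_{x_1}$.

Let $\gamma=1$, and take $\varepsilon=1/2$. Then $\omega_P(W)$ does not commute with $\varrho$, so Theorem III.5 applies. Concavity in $Q$ gives $\mathbb E\,D_Q^{\mathrm{b,Um}}(W^n)\le nD_P^{\mathrm{b,Um}}(W)$. Hence some realization of the random code has a gap of at least $c\sqrt{n\log M}$.

Let $\gamma<1$. We have $D_P^{\mathrm{b,Um}}(W)\le\varepsilon D^{\mathrm{Um}}(\varrho\|\sigma)$. By Theorem I.3(ii) and (F1), we can fix $\varepsilon$ so that

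$$c':=D_P^{\mathrm{cq},\#_\gamma}(W)-D_P^{\mathrm{b,Um}}(W)>0.$$

Take $m:=\lfloor\log M\rfloor\le n$ and $Q:=P^{\otimes m}\otimes\delta_{x_0}^{\otimes(n-m)}$. This distribution is supported on $2^m\le M$ words. Tracing out the last $n-m$ sites and using (3) gives $D_Q^{\mathrm b,\#_\gamma}(W^n)\ge mD_P^{\mathrm{cq},\#_\gamma}(W)$. By (1), $D_Q^{\mathrm{b,Um}}(W^n)=mD_P^{\mathrm{b,Um}}(W)$. The gap is therefore at least $c'\lfloor\log M\rfloor$.

The last assertion follows because $\Gamma_W^\gamma(n,M)$ is non-decreasing in $M$. $\square$

**Remark III.8.** We have not determined the optimal constants in Theorem I.1, nor the order of the gap for $M<n^2$. Singular outputs are not treated. We also leave open whether Theorem I.3(ii) holds for every monotone and additive quantum relative entropy.

## Appendix A: The proof of Lemma III.4

The bound on $B_J$ follows from $|J|s^2\le1$. For the other two, put

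$$\tilde v_x(z):=e^{zsa_x/2}v_xe^{-zsa_x/2},\qquad\tilde u_x(z):=e^{i\kappa s\tilde v_x(z)},$$

so that $\widetilde U_{J,\mathbf x}(z)=\bigotimes_{j\in J}\tilde u_{x_j}(z)$. The operators $e^{\pm zsa_x/2}$ are uniformly bounded on $\Sigma$. Taylor's formula therefore gives, for $z\in\Sigma$,

$$\|\tilde v_x(z)\|\le C,\qquad\|\tilde v_x(z)-v_x\|\le Cs|z|,\qquad\Big\|\tilde v_x(z)-v_x-\frac{zs}2[a_x,v_x]\Big\|\le Cs^2|z|^2.\tag{15}$$

The operator $\tilde u_x(z)$ is unitarily equivalent to $\tilde u_x(\operatorname{Re}z)$. By (15), the exponent of the latter is within $C\kappa s^2$ of the anti-self-adjoint operator $i\kappa sv_x$. Hence $\|\tilde u_x(z)\|\le e^{C\kappa s^2}$. Every tensor product of at most $\ell$ such operators thus has norm at most $C$, and the same holds for products of their averages.

Let $Z:=\sum_xP(x)\tilde u_x(z)$. We have $\tilde u_x(z)=I+i\kappa s\tilde v_x(z)+O(\kappa^2s^2)$. Using (7), (15) and $s\le\kappa$, we get

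$$\|Z-I\|\le C\kappa s^2(1+|z|),\qquad\Big\|Z-I+\frac z2\kappa s^2b\Big\|\le C\kappa^2s^2(1+|z|^2).\tag{16}$$

By independence, $\mathbb E_{\mathbf x}\widetilde U_{J,\mathbf x}(z)=Z^{\otimes J}$. Telescoping the product twice, and using the bound on the partial products, gives

$$\Big\|Z^{\otimes J}-I-\sum_{j\in J}\iota_j(Z-I)\Big\|\le C\big(\ell\,\|Z-I\|\big)^2\le C\kappa^2(1+|z|^2).$$

Summing the second estimate of (16) over $j\in J$ completes the proof. $\square$
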